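# Detecting a vibrating target with many reflectors: multiplicative chaos and the limits of the periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

A target with many reflectors returns to a laser vibrometer a sum of phase-modulated waves. Fromont and Lévy-Leduc (2006) detect this signal as an arbitrary smooth periodic function. We ask how weak it may be when its physical form is used. We take independent Gaussian reflectivities, and independent modulation depths whose distribution is a fixed density of bounded variation rescaled to $[0,B]$. We let $B\to\infty$, with at least $\sqrt B\log^3B$ reflectors and no aliasing. When the vibration frequency is a known integer and its phase is unknown, the likelihood ratio converges, at signal to noise ratios of order $\sqrt B$, to the total mass of a Gaussian multiplicative chaos. This gives the limiting minimax power, which reaches one at an explicit finite ratio. When the frequency, integer or real, is unknown in a range of polynomial size, we find a sharp threshold which is still of order $\sqrt B$. It is attained without knowing the noise variance or the distribution of the depths. In this last setting, all tests based on the periodogram at the Fourier frequencies are powerless below the order $\sqrt{B\log B}$.

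AMS Classification: Primary 62G10; Secondary 62C20, 62M15, 60G57.
Key words and phrases: Signal detection, laser vibrometry, Gaussian multiplicative chaos, periodogram, adaptive test.

## 1 Introduction

Suppose that we observe

$$Y_j=f(j/n)+\sigma(\varepsilon_{1,j}+i\varepsilon_{2,j}),\qquad j\in\{1,\dots,n\},\tag{1}$$

with independent standard Gaussian errors. We test "$f=0$" against the presence of a vibrating target,

$$f(t)=\sum_{m=1}^M a_m\exp\big[iBb_m\cos(2\pi Ft-\phi)\big].\tag{2}$$

This is the vibrometry model of Prenat (2001), as used by Fromont and Lévy-Leduc (2006, Section 5). We have added a phase $\phi\in\mathbb T=\mathbb R/2\pi\mathbb Z$, since the origin of time is unrelated to the vibration. The modulation depth $Bb_m$ is $4\pi$ times the vibration amplitude of reflector $m$, measured in wavelengths. The signal has of the order of $B$ significant harmonics.

We describe the reflectors statistically, as is usual for a rough surface. The following assumptions hold throughout.

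- **(A1)** The $a_m$, the $b_m$ and the noise are independent and unobserved. Each $a_m$ is circular complex Gaussian with variance $2\sigma^2\mathcal E/(nM)$. Each $b_m$ has a fixed density $p$ of bounded variation, supported in $[0,1]$.
- **(A2)** $B\to\infty$, $M\ge\sqrt B\log^3B$ and $n\ge20BQ$, where $Q\geq1$ is the largest frequency considered.

Thus $\mathcal E=n\,\mathbb E\sum|a_m|^2/(2\sigma^2)$ is the mean signal to noise ratio, the $msnr$ of Fromont and Lévy-Leduc on a linear scale. We normalize it as

$$\gamma_B^2=\frac{2\|p\|_2^2\,\mathcal E^2}{\pi B}.\tag{3}$$

Let $\mathbb P_\theta$ be the law of $Y$ for $\theta=(F,\phi)$, and $\mathbb P_0$ its law when $f=0$. For $\alpha\in]0,1[$ and a set $\Theta$ of parameters, put

$$\beta(\Theta)=\inf_\Phi\sup_{\theta\in\Theta}\mathbb P_\theta(\Phi=0).$$

The infimum is over the possibly randomized tests of level $\alpha$, which may use $\sigma,B,p,M$ and $\mathcal E$. The error is therefore averaged over the reflectors and maximized over the frequency and the phase.

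Our first aim is to compute $\beta(\Theta)$. Fromont and Lévy-Leduc obtain separation rates over periodic Sobolev balls by the methods of Ingster (1993) and of Baraud, Huet and Laurent (2003). For a signal with about $B$ harmonics, their bounds correspond to $\mathcal E$ of order $\sqrt B$ when the period is known, and $\sqrt{B\log n}$ when it is not. They do not use the form (2) in the test. Other detection results concern sums of pure sinusoids (Juditsky and Nemirovski (2015), Cai, Eldar and Li (2016)), a single chirp (Candès, Charlton and Helgason (2008)), or smooth signals in a few independent channels (Gayraud and Ingster (2012)). Work on the vibration frequency itself mostly deals with estimation (Millnert et al. (1996), and Castillo (2007) for a general periodic shape). We know of no previous detection limit for the sum (2).

Our second aim is to measure what is lost by using only the periodogram, as the test implemented by Fromont and Lévy-Leduc does. The table summarizes both answers. In its last two rows $Q=B^{w+o(1)}$ with $w>0$, and in its first two rows $F$ is a known integer.

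| Unknown | Critical $\mathcal E$, all tests | Periodogram tests |
|---|---|---|
| nothing | order $\sqrt{B/\log B}$ | order $\sqrt B$ |
| $\phi$ | $\sqrt{\pi B}/\Vert p\Vert_2$ | limiting power $<1$ at every multiple of $\sqrt B$ |
| $\phi$, integer $F\le Q$ | $\sqrt{\pi(1+w)B}/\Vert p\Vert_2$ | order at least $\sqrt{B\log B}$ |
| $\phi$, real $F\in[\log^2B,Q]$ | $\sqrt{\pi(2+w)B}/\Vert p\Vert_2$ | order at least $\sqrt{B\log B}$ |

The starting point is that the log-likelihood of (2) is approximately a logarithmically correlated field in $\phi$. This leads to the multiplicative chaos of Kahane (1985). Shamov (2016) showed that the mass of a chaos is the density of a randomly shifted Gaussian measure, and a related detection problem on trees was solved by Arias-Castro et al. (2008). We borrow the multiscale truncation of Berestycki (2017), and our identification of the limit is close in spirit to Shamov's. These arguments must be adapted, because our alternative changes a covariance rather than a mean, and the change is not small in operator norm. The case of a real unknown frequency requires a separate analysis.

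Section 2 treats a known frequency. Section 3 treats an unknown one and gives an adaptive test. Periodogram tests are studied in Section 4, and Section 5 contains the proofs.

## 2 Minimax error when the frequency is known

In this section $F=Q$ is a known integer. We write $\Psi$ for the standard Gaussian distribution function and $z_\alpha=\Psi^{-1}(1-\alpha)$.

### 2.1 Known phase

**Proposition 1.** *If $\gamma_B^2\log B\to u^2$ with $u\in]0,\infty[$, then $\beta(\{(F,\phi)\})\to\Psi(z_\alpha-u)$.*

Comments:
The gain over $\sqrt B$ has a simple heuristic explanation. All the reflectors slow down together when the motion reverses. A fraction $\delta$ of a cycle around such an instant holds a fraction $\delta$ of the energy, in only about $B\delta^2$ degrees of freedom. A $\chi^2$ test on this window has a standardized mean of order $\mathcal E/\sqrt B$, whatever $\delta\in[B^{-1/2},1]$. Every dyadic scale thus contributes equally.

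### 2.2 Unknown phase

Define

$$G(h)=\frac1{2\|p\|_2^2}\int_0^1\!\!\int_0^1\frac{p(b)p(b')}{|b-b'e^{ih}|}\,db\,db'.\tag{4}$$

For uniform depths, $G(h)=\log(1+1/|\sin(h/2)|)$. In general, Lemma 1 below shows that $G(h)+\log|h|$ is continuous on $[-\pi,\pi]$ and that the Fourier coefficients $c_r$ of $G$ are nonnegative. With independent standard Gaussian variables $\xi_r,\xi'_r$, let

$$X_N(\phi)=\sqrt{c_0}\,\xi_0+\sum_{r=1}^N\sqrt{2c_r}\,(\xi_r\cos r\phi+\xi_r'\sin r\phi).$$

Its covariance $G_N$ is the $N$-th Fourier sum of $G$. Integrals over $\mathbb T$ are always taken for the uniform probability. The positive martingale

$$\mathcal M_{\gamma,N}=\int_{\mathbb T}\exp\big(\gamma X_N(\phi)-\gamma^2G_N(0)/2\big)\,d\phi$$

converges almost surely. Its limit $\mathcal M_\gamma$ is the total mass of the Gaussian multiplicative chaos with kernel $G$. We denote the quantile function of $\mathcal M_\gamma$ by $x_\gamma$.

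**Theorem 1.** *Assume that $\gamma_B\to\gamma\in]0,\infty[$. Under $\mathbb P_0$, the likelihood ratio of $\int_{\mathbb T}\mathbb P_{F,\phi}\,d\phi$ converges in law to $\mathcal M_\gamma$, and*

$$\beta(\{F\}\times\mathbb T)\longrightarrow\beta_\gamma(\alpha)=\int_0^{1-\alpha}x_\gamma(u)\,du.$$

*If $\gamma^2<2$, then $\mathcal M_\gamma$ is almost surely positive with mean one, and $\beta_\gamma(\alpha)>0$. If $\gamma^2\ge2$, then $\mathcal M_\gamma=0$ and $\beta_\gamma(\alpha)=0$.*

**Corollary 1.** *For $0<\gamma^2<2$, the limiting power satisfies $1-\beta_\gamma(\alpha)=\alpha^{1-\gamma^2/2+o(1)}$ as $\alpha\to0$.*

Comments:
Detection with vanishing errors is possible exactly from $\mathcal E\sim\sqrt{\pi B}/\|p\|_2$ on. Some lower bound on $M$ is needed for this. If $M=o(\sqrt B/\log B)$, one reflector carries an energy much larger than $\log B$, and a scan of matched filters finds it. We have not optimized the logarithm in (A2).

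## 3 Detection when the frequency is unknown

Let $\Theta=\mathcal F\times\mathbb T$, and assume that $\log Q/\log B\to w\in]0,\infty[$. We consider two cases:

- **integer frequencies:** $\mathcal F=\{1,\dots,Q\}$, and we set $d=1+w$;
- **real frequencies:** $\mathcal F=[Q_0,Q]$ with $\log^2B\le Q_0\le Q/2$, and we set $d=2+w$.

### 3.1 The detection threshold

**Theorem 2.** *In both cases, assume that $\gamma_B\to\gamma\in]0,\infty[$. Then $\beta(\Theta)\to1-\alpha$ if $\gamma^2<2d$, and $\beta(\Theta)\to0$ if $\gamma^2>2d$.*

Comments:
Once the phase is unknown, not knowing the frequency costs only the factor $\sqrt d$ in the threshold. The transition also becomes abrupt, since below the threshold no test does better than guessing. We do not treat the boundary $\gamma^2=2d$.

### 3.2 An adaptive test with unknown variance

For $x\geq0$, consider the unit vector

$$e_{x,\theta}=n^{-1/2}\big(e^{ix\cos(2\pi Fj/n-\phi)}\big)_{1\le j\le n}.$$

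Let $(\psi_r)_{r\ge1}$ enumerate the nonnegative step functions on $[0,1]$ with rational breakpoints and values. For $r,s\ge1$, set $\mu_{r,s}(x)=2^{-s/2}\psi_r(2^{-s}x)$ and

$$\Sigma=\mathrm{Id}+\int\mu_{r,s}(x)\,e_{x,\theta}e_{x,\theta}^*\,dx,\qquad S_{r,s,\theta}=\frac1{\det\Sigma}\left(\frac{Y^*Y}{Y^*\Sigma^{-1}Y}\right)^n.$$

The grid $\Theta_s$ consists of $s2^s$ equispaced phases, combined with all of $\mathcal F$ if this set is finite. Otherwise they are combined with the coarsest regular grid of $\mathcal F$ of mesh at most $1/(s2^s)$. We reject "$f=0$" if

$$S_{r,s,\theta}>4r^2s^2|\Theta_s|/\alpha\quad\text{for some }r,s\ge1\text{ and }\theta\in\Theta_s.\tag{5}$$

**Theorem 3.** *The test (5) has level $\alpha$ for every $n$ and $\sigma$. Consider either of the two cases above, or a known integer frequency with $d=1$. If $\gamma_B\to\gamma\in]0,\infty[$ and $\gamma^2>2d$, its power tends to one uniformly on $\Theta$.*

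Comments:
The test uses none of $\sigma,B,p,M,\mathcal E$, so adaptation does not change the constant. It is a theoretical procedure, and we do not study its computational cost.

## 4 Tests based on the periodogram

Let $\beta^{\rm per}(\Theta)$ be defined as $\beta(\Theta)$, but among the tests that depend on $Y$ only through

$$I_Y(q)=\frac1n\Big|\sum_{j=1}^ne^{-2i\pi qj/n}Y_j\Big|^2,\qquad q\in\{0,\dots,n-1\}.$$

This class contains the test that Fromont and Lévy-Leduc apply to vibrometry, all weighted harmonic sums at integer frequencies, and the test based on the largest ordinate.

**Proposition 2.**

*(i) If $F$ is a known integer and $\gamma_B\to\gamma\in]0,\infty[$, then $\beta^{\rm per}\to\Psi(z_\alpha-\gamma\sqrt{c_0})$, whether or not $\phi$ is known.*

*(ii) In both cases of Section 3, $\beta^{\rm per}(\Theta)\to1-\alpha$ as soon as $\mathcal E=o(\sqrt{B\log B})$.*

Comments:
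In (i), the limiting power is $\alpha^{1+o(1)}$ as $\alpha\to0$, against $\alpha^{1-\gamma^2/2+o(1)}$ in Corollary 1. By (ii) and Theorem 3, there is an unbounded range of ratios $\mathcal E/\sqrt B$ in which (5) is consistent and every periodogram test is powerless. For the signal (2), the logarithmic price of an unknown period is therefore unavoidable with the periodogram, and disappears when the phases of the harmonics are used.

## 5 Proofs

### 5.1 Notation and Gaussian identities

We write $\ell=\log B$, and $|h|\le\pi$ for the distance from $h\in\mathbb T$ to $0$. Constants $C$ never depend on $B$ or $\theta$. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_r$. The classical facts on Bessel functions $J_k$ that we use are in Watson (1944).

Let $Z=Y/(\sqrt2\sigma)$ and $W(H)=Z^*HZ-\operatorname{tr}H$. For a Hermitian matrix $A>-\mathrm{Id}$, let $P_A$ be the centered circular Gaussian law with covariance $\mathrm{Id}+A$, and let $L(A)=dP_A/dP_0$. Under $P_A$,

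$$W(H)=\operatorname{tr}HA+\sum\lambda_i(E_i-1),$$

where the $E_i$ are independent standard exponential variables and the $\lambda_i$ are the eigenvalues of $(\mathrm{Id}+A)^{1/2}H(\mathrm{Id}+A)^{1/2}$. We use the following elementary facts.

**(G1)** Under $P_A$, $W(H)$ has mean $\operatorname{tr}HA$, variance at most $(1+\|A\|)^2\|H\|_2^2$ and kurtosis at most 9. If $\|H\|(1+\|A\|_2)\to0$, $\operatorname{tr}HA\to m$ and $\operatorname{tr}H^2\to v$, it converges in law to $\mathcal N(m,v)$.

**(G2)** If $\|H\|\le1/2$, then $\log\mathbb E_0e^{W(H)}=\frac12\operatorname{tr}H^2+O(\|H\|_3^3)$.

**(G3)** If $A\ge0$, then $\log L(A)=W\big(A(\mathrm{Id}+A)^{-1}\big)-\frac12\operatorname{tr}A^2+O(\|A\|_3^3)$, with a deterministic remainder.

**(G4)** If $\|AA'\|\le1/2$, then $L(A)L(A')\,dP_0=\det(\mathrm{Id}-AA')^{-1}dP_{A''}$, where

$$\mathrm{Id}+A''=(\mathrm{Id}+A')(\mathrm{Id}-AA')^{-1}(\mathrm{Id}+A).$$

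Moreover $|\log\det(\mathrm{Id}-AA')^{-1}-\operatorname{tr}AA'|\le\|AA'\|_2^2$. The Gaussian integral converges because the Hermitian matrix $(\mathrm{Id}+tA)^{-1}+(\mathrm{Id}+tA')^{-1}-\mathrm{Id}$ is invertible for all $t\in[0,1]$, hence positive definite.

**(G5)** If $0\le\tilde L\le L$, $\mathbb E_0L=1$, $\mathbb E_0\tilde L\ge1-\epsilon$ and $\mathbb E_0\tilde L^2\le1+\epsilon$, then $\mathbb E_0|L-1|\le\epsilon+\sqrt{3\epsilon}$.

Let $D=\lceil4B\rceil$ and $v_{x,\phi}=(i^kJ_k(x)e^{-ik\phi})_{|k|\le D}$. Let $U_F$ be the matrix with columns $n^{-1/2}(e^{2i\pi kFj/n})_j$, $|k|\le D$. The Jacobi–Anger expansion and the bound $|J_k(x)|\le(x/2)^{|k|}/|k|!$ give

$$\|e_{x,\theta}-U_Fv_{x,\phi}\|\le Ce^{-B}\qquad(0\le x\le2B).\tag{6}$$

The entries of $U_F^*U_{F'}$ are $\mathcal D(k'F'-kF)$, where $\mathcal D(\nu)=n^{-1}\sum_je^{2i\pi\nu j/n}$. All their arguments satisfy $|\nu|\le n/2$, so that

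$$|\mathcal D(\nu)|\le\min\Big(1,\frac1{2|\nu|}\Big),\qquad\mathcal D(\nu)=\int_0^1e^{2i\pi\nu t}dt+O(1/n).\tag{7}$$

Hence $U_F$ is an isometry when $F$ is an integer. When $F\ge\ell^2$, Schur's test gives $\|U_F^*U_F-\mathrm{Id}\|\le C/\ell$. Only these frequencies occur below.

Finally, for a function $\nu$ on $[0,2B]$, put $K_\phi[\nu]=\int\nu(x)v_{x,\phi}v_{x,\phi}^*dx$. With $\mu(x)=\mathcal Ep(x/B)/B$, set

$$K_\phi=K_\phi[\mu],\qquad K=K_0,\qquad A_\theta=U_FK_\phi U_F^*,\qquad P_\theta=P_{A_\theta},\qquad L_\theta=L(A_\theta).$$

Note that $(K_\phi)_{kk'}=e^{-i(k-k')\phi}K_{kk'}$ and $\|\mu\|_\infty\le C\gamma_B/\sqrt B$.

### 5.2 The covariance matrices

Let $\Gamma_B(h)=\gamma_B^{-2}\operatorname{tr}K_\phi K_{\phi+h}$. Its Fourier coefficients are $\gamma_B^{-2}\sum_{k-k'=r}|K_{kk'}|^2\ge0$. With $\rho=\rho_h=|b-b'e^{ih}|$, Neumann's addition formula gives

$$v_{Bb,\phi}^*v_{Bb',\phi+h}=J_0(B\rho)+O(e^{-B}).\tag{8}$$

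Therefore, up to $O(Be^{-B})$,

$$\Gamma_B(h)=\frac{\pi B}{2\|p\|_2^2}\iint p(b)p(b')J_0^2(B\rho)\,db\,db'.\tag{9}$$

**Lemma 1.**

*(a) $\Gamma_B(h)=-\log(|h|+1/B)+O(1)$, uniformly in $h$.*

*(b) $\Gamma_B\to G$ almost everywhere and in $\mathbb L_2(\mathbb T)$, and $G(h)+\log|h|$ extends continuously to $[-\pi,\pi]$.*

*(c) For $\eta>0$, the part of (9) where $|b-b'|\ge\eta$ is at most $\log_+(1/\eta)+C$.*

Proof: For $x\ge0$,

$$\pi J_0^2(x)=\frac{1+\sin2x}{1+x}+O\big((1+x)^{-2}\big).$$

Fix $b'$ and put $y=Bb'|\sin h|$ and $s=B(b-b'\cos h)$, so that $x=B\rho=\sqrt{s^2+y^2}$. The remainder has integral $O(1/(1+y))$ in $s$.

The integral of $\sin(2x)/(1+x)$ over any interval of values of $s$ is $O((1+y)^{-1/2})$. On $|s|\le\sqrt{1+y}$ this is the trivial bound. Beyond, take $x$ as the variable and apply the second mean value theorem: the amplitude $x/(|s|(1+x))$ is monotone and at most $(1+y)^{-1/2}$. Consequently, for $\psi$ of bounded variation supported in $[0,1]$,

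$$\pi B\int\psi(b)J_0^2(B\rho)\,db=\int\frac{\psi(b)\,db}{\rho+1/B}+O\big((1+y)^{-1/2}\big),\tag{10}$$

with a constant proportional to the total variation of $\psi$.

Put $u=b-b'$ and $r_p(u)=\int p(b')p(b'+u)\,db'$. This function is Lipschitz, supported in $[-1,1]$, and bounded by $r_p(0)=\|p\|_2^2$. Since $\rho\ge|u|$, (10) with $\psi=p\,\mathbf 1_{|u|\ge\eta}$ gives (c). With $\psi=p$, it gives $\Gamma_B(h)\to G(h)$ whenever $\sin h\ne0$.

For $h$ away from $0$, $\rho$ is at least a constant times $\sqrt{b^2+b'^2}$. So $\Gamma_B$ is bounded and $G$ is continuous there. For $|h|\le\pi/2$, we have $\max(|u|,b'|h|/2)\le\rho\le|u|+|h|$. With $\epsilon=|h|+1/B$, this gives

$$0\le\frac1{\rho+1/B}-\frac1{|u|+\epsilon}\le\frac1{\max(|u|,b'\epsilon/2)}-\frac1{|u|+\epsilon}.\tag{11}$$

The right side has integral $2+2\log(2/b')$ in $u$, which is integrable in $b'$. Moreover $\int r_p(u)(|u|+\epsilon)^{-1}du+2\|p\|_2^2\log\epsilon$ is bounded and has a limit as $\epsilon\to0$. This proves (a), and the convergence in $\mathbb L_2$ follows by domination.

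For continuity at $0$, use (11) with $B=\infty$ and substitute $u=|h|t$. Then $\rho/|h|\to\sqrt{t^2+b'^2}$, and $p$ is continuous almost everywhere. Dominated convergence shows that $G(h)+\log|h|$ has a limit. ∎

**Lemma 2.**

*(a) For $\nu$ supported in $[0,2B]$, $\|K_\phi[\nu]\|_2^2\le C\ell\|\nu\|_2^2$. If $\nu\ge0$, also $\|K_\phi[\nu]\|_3\le C\sqrt B\|\nu\|_\infty$.*

*(b) $\kappa:=\max_{k,k'}|K_{kk'}|\le C\gamma_B\ell/\sqrt B$.*

*(c) For a set $\mathcal S$ of nonzero indices, $\sum_{k,k'\in\mathcal S}|K_{kk'}|^2\le C\gamma_B^2\ell\sum_{k\in\mathcal S}1/|k|$.*

Proof: (a) Removing the restriction $|k|\le D$ can only increase these norms. The squared Hilbert–Schmidt norm then becomes $\iint\nu(x)\nu(x')J_0^2(x-x')\,dx\,dx'$, and Young's inequality gives the first bound.

For $\nu\ge0$, the nonzero eigenvalues become those of the kernel $\sqrt{\nu(x)}J_0(x-x')\sqrt{\nu(x')}$. Here $J_0(x)=\int e^{ixy}\omega(y)dy$, with $\omega(y)=1/(\pi\sqrt{1-y^2})$ on $]-1,1[$. Write $\omega=\min(\omega,t)+(\omega-t)_+$. The first part gives an operator of norm at most $2\pi t\|\nu\|_\infty$. The second gives a positive operator of trace at most $CB\|\nu\|_\infty/t$. Taking $t=\sqrt{B/j}$ shows that the $j$-th eigenvalue is at most $C\|\nu\|_\infty\sqrt{B/j}$. The cubes of these bounds are summable.

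(b) We use Wiener's majorant argument. We have $J_k(x)=i^{-k}\int e^{ixy}\cos(k\arccos y)\,\omega(y)dy$, and the weight $\chi(x)=(B\sin(x/B)/x)^2$ has a nonnegative Fourier transform. Hence

$$\int_0^BJ_k^2\le C\int\chi J_k^2\le C\int\chi J_0^2\le C\ell.$$

This bounds $K_{kk}$, and positivity bounds the other entries.

(c) For positive integers $k,k'$ of equal parity, $\int_0^\infty J_kJ_{k'}\,dx/x=\mathbf 1_{k=k'}/(2k)$. Also $\mu(x)\le C\gamma_B\sqrt B/x$. Split a vector according to the sign and the parity of its indices. It follows that the compression $K'$ of $K$ to $\{k':|k'|\ge|k|\}$ has norm at most $C\gamma_B\sqrt B/|k|$. Thus

$$\sum_{|k'|\ge|k|}|K_{kk'}|^2=(K'^2)_{kk}\le\|K'\|K_{kk}\le C\gamma_B^2\ell/|k|.$$

Summing over $k\in\mathcal S$ and using symmetry proves (c). ∎

In particular, uniformly in $\theta$,

$$\|A_\theta\|\le\|A_\theta\|_3\le C\gamma_B,\qquad\operatorname{tr}A_\theta^2=\gamma_B^2(\ell+O(1)).\tag{12}$$

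### 5.3 Gaussian reduction and truncation

**Lemma 3.** *If $\mathcal E\le\sqrt{B\ell}$, the total variation distance between the law of $Z$ under $\mathbb P_\theta$ and $P_\theta$ tends to zero, uniformly in $\theta$.*

Proof: By (6), replacing each $e_{Bb_m,\theta}$ by $U_Fv_{Bb_m,\phi}$ changes the normalized signal by a vector of mean squared norm $O(\mathcal Ee^{-2B})$. This is negligible in total variation. Given the $b_m$, the law of $Z$ is then $P_{\hat A}$, where $\hat A=\sum x_mx_m^*$. The $x_m$ are independent and identically distributed, $\mathbb E\hat A=A:=A_\theta$, and $\|x_m\|^2\le\eta:=2\ell^{-5/2}$.

Put $y_m=(\mathrm{Id}+A)^{-1/2}x_m$, $\hat H=\sum y_my_m^*$, $H=\mathbb E\hat H$ and $\Delta=\hat H-H$. After whitening, we must compare $\mathbb EP_\Delta$ with $P_0$. We have $0\le H\le\mathrm{Id}$, $\operatorname{tr}H^2\le C\ell^2$ and $\mathbb E\Delta^2\le\eta H$.

All these matrices act on a space of dimension at most $2D+1$. The matrix Bernstein inequality (Tropp (2012), Theorem 1.4), applied to summands of norm at most $\eta$ with total variance at most $\eta$, gives

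$$\mathbb P(\|\Delta\|>1/2)\le2(2D+1)e^{-1/(10\eta)}\to0.$$

Also $t:=\operatorname{tr}\Delta^2H$ has mean at most $C\eta\ell^2$. So the event $\mathcal G=\{\|\Delta\|\le1/2,\ t\le\ell^{-1/4}\}$ has probability tending to one.

Let primes denote an independent copy. On $\mathcal G\cap\mathcal G'$ we have $\|\hat H'\|\le3/2$, so that $\|\Delta\Delta'\|_2^2\le3\operatorname{tr}\Delta^2\hat H'+2t$. By (G4),

$$\log\mathbb E_0L(\Delta)L(\Delta')\le\sum_m\zeta_m-\operatorname{tr}\Delta H+2t,\qquad\zeta_m=y_m'^*(\Delta+3\Delta^2)y_m'.$$

Given $\Delta$ in $\mathcal G$, the $\zeta_m$ are independent, $|\zeta_m|\le1$ and $\zeta_m^2\le7\eta\,y_m'^*\Delta^2y_m'$. Hence $\sum\mathbb E\zeta_m=\operatorname{tr}\Delta H+3t$ and $\sum\mathbb E\zeta_m^2\le t$ for large $B$. Since $e^\zeta\le1+\zeta+\zeta^2$, the variable $\mathbb E[L(\Delta)\mathbf 1_{\mathcal G}]$ has second moment at most $\exp(6\ell^{-1/4})$. Now apply (G5). ∎

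Lemma 3 applies in all our statements. It preserves limiting error probabilities, and likelihood ratios up to $o(1)$ in $\mathbb L_1(P_0)$. From now on we work with the laws $P_\theta$.

**Lemma 4.** *Let $\gamma_B\to\gamma\in]0,\infty[$ and fix $\epsilon,\delta>0$. For large $B$ there are events $\Omega_\theta$ with $P_\theta(\Omega_\theta)\ge1-\epsilon$ such that $\tilde L_\theta=L_\theta\mathbf 1_{\Omega_\theta}$ has the following properties.*

*(a) For integer $F$, $\ \mathbb E_0\tilde L_{F,\phi}\tilde L_{F,\phi+h}\le C(|h|+1/B)^{-\gamma^2/2-2\delta}$.*

*(b) If $V\in[0,1]$ and $\operatorname{tr}A_\theta A_{\theta'}\le(\gamma^2V+\delta)\ell$, then $\mathbb E_0\tilde L_\theta\tilde L_{\theta'}\le B^{\gamma^2V/(1+V)+4\delta}$.*

Proof: Let $A_\theta^\flat$ be $A_\theta$ with its eigenvalues capped at $1/6$. By (12), $\|A_\theta-A_\theta^\flat\|_1\le C$. So capping either factor changes $\operatorname{tr}A_\theta A_{\theta'}$ by $O(1)$. Put $\tau_\theta=\operatorname{tr}A_\theta^2$.

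For integer $F$ and integer $t\in[0,\ell]$, let $\bar A_t$ be the average of $A_{F,\psi}^\flat$ over $|\psi-\phi|\le e^{-t}$. By Lemma 1(a),

$$\operatorname{tr}\bar A_t^2=\gamma_B^2t+O(1),\qquad\operatorname{tr}\bar A_tA_{F,\phi'}^\flat=\gamma_B^2t+O(1)\quad\text{if }|\phi'-\phi|\le\pi e^{-t}.\tag{13}$$

Define $\Omega_\theta$ by the conditions

$$\log L_\theta\le W(A_\theta^\flat)-\tau_\theta/2+R,\qquad W(A_\theta^\flat)\le\tau_\theta+\delta\ell,$$

and, when $F$ is an integer, by $W(\bar A_t)\le(\gamma_B^2+\delta)t+R$ for all $t$.

We have $|x/(1+x)-\min(x,1/6)|\le Cx^2$ for $x\geq0$. So (G1), (G3) and (12) show that $\log L_\theta-W(A_\theta^\flat)+\tau_\theta/2$ has bounded mean and variance under $P_\theta$. The second condition fails with probability $O(1/\ell)$. By the fourth moment bound, the remaining ones fail with total probability at most $C\sum_t(t+1)^2(\delta t+R-C)^{-4}$. A large fixed $R$ therefore gives $P_\theta(\Omega_\theta)\ge1-\epsilon$.

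For (a), let $\theta'=(F,\phi+h)$ and let $t$ be the integer part of $\log_+(1/(|h|+1/B))$. On $\Omega_\theta\cap\Omega_{\theta'}$,

$$L_\theta L_{\theta'}\le\exp\big(W(H)-\tau_\theta+(\gamma_B^2+\delta)t+3R\big),\qquad H=A_\theta^\flat+A_{\theta'}^\flat-\bar A_t.$$

We have $\|H\|\le1/2$ and $\|H\|_3\le C$. By (13) and Lemma 1(a), $\frac12\operatorname{tr}H^2=\tau_\theta-\gamma_B^2t/2+O(1)$. So (G2) gives (a).

For (b), put $s=1/(1+V)$. On $\Omega_\theta$,

$$\log L_\theta\le sW(A_\theta^\flat)+(1/2-s)\tau_\theta+\delta\ell+R.$$

Apply (G2) to $s(A_\theta^\flat+A_{\theta'}^\flat)$. The logarithm of the expectation in (b) is at most $\ell\,[\gamma^2(s^2(1+V)+1-2s)+3\delta+o(1)]$, and $s^2(1+V)+1-2s=V/(1+V)$. ∎

### 5.4 Proofs of Proposition 1, Theorem 1 and Corollary 1

Since $U_F$ is an isometry, we identify $A_{F,\phi}$ with $K_\phi$ and drop $F$ from the notation.

**Proposition 1.** Here $\|K\|_3\to0$ and $\operatorname{tr}K^2\to u^2$. By (G1) and (G3), $\log L_\phi$ converges under $P_0$ to $\mathcal N(-u^2/2,u^2)$. The Neyman–Pearson lemma gives the result. ∎

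**Theorem 1.** Let $L=\int L_\phi\,d\phi$.

*Step 1: finitely many modes.* Fix $N$. Let $K_\phi^{(N)}$ be obtained from $K_\phi$ by keeping only the entries with $|k-k'|\le N$, and put $T_N(\phi)=W(K_\phi^{(N)})$. This is a real trigonometric polynomial of degree at most $N$. We have $\|K_\phi^{(N)}\|\le(2N+1)\kappa$ and, by Lemma 1(b),

$$\operatorname{tr}K_\phi^{(N)}K_\psi^{(N)}=\operatorname{tr}K_\phi^{(N)}K_\psi\to\gamma^2G_N(\phi-\psi).$$

Since $\kappa\sqrt\ell\to0$, (G1) and the Cramér–Wold device give the following. Suppose that $A$ is a sum of $j\in\{0,1,2\}$ matrices $K_{\phi_i}$, up to $o(1)$ in $\|\cdot\|_2$. Then under $P_A$,

$$T_N\ \Longrightarrow\ \gamma X_N+\gamma^2\sum_{i\le j}G_N(\cdot-\phi_i).\tag{14}$$

Put $m_N=\int\exp(T_N(\phi)-\gamma^2G_N(0)/2)\,d\phi$ and $\lambda_\phi=\exp(\gamma X_N(\phi)-\gamma^2G_N(0)/2)$. Under $P_0$, $m_N\Rightarrow\mathcal M_{\gamma,N}$. For bounded continuous $\chi$, (14) with $j=1$ and the Cameron–Martin formula give

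$$\mathbb E_0[L\,\chi(m_N)]\to\mathbb E[\mathcal M_{\gamma,N}\,\chi(\mathcal M_{\gamma,N})].\tag{15}$$

The average of $K_h$ over $\mathbb T$ is the diagonal part of $K$. Hence

$$\int\|K_0K_h\|_2^2\,dh\le\|K\|\int\operatorname{tr}(K_0^2K_h)\,dh\le\|K\|\,\kappa\operatorname{tr}K^2\to0.$$

Passing to subsequences, we may assume that $\|K_0K_h\|_2\to0$ for almost every $h$. For such $h$, the matrix $A''$ of (G4) is $K_\phi+K_{\phi+h}+o(1)$ in $\|\cdot\|_2$. By (14) with $j=2$, for almost every $h$,

$$\mathbb E_0[L_\phi L_{\phi+h}\,\chi(m_N)]\to e^{\gamma^2(G-G_N)(h)}\,\mathbb E[\lambda_\phi\lambda_{\phi+h}\,\chi(\mathcal M_{\gamma,N})].\tag{16}$$

*Step 2: the case $\gamma^2<2$.* Fix $\epsilon>0$, choose $\delta$ with $\gamma^2/2+2\delta<1$, and let $\tilde L=\int\tilde L_\phi\,d\phi$. By Lemma 4(a), $\mathbb E_0(L-\tilde L)\le\epsilon$ and $\mathbb E_0\tilde L^2\le C$. Thus $L$ is uniformly integrable.

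Take $\chi(x)=(1+x)^{-2}$ and $s_N=\mathbb E[\mathcal M_{\gamma,N}^2\chi(\mathcal M_{\gamma,N})]\le1$. Lemma 4(a) provides an integrable majorant in $h$ that does not depend on $N$. Use (16) where $|G-G_N|\le\epsilon$, and this majorant elsewhere. Since $G_N\to G$ in measure, Fatou's lemma gives

$$\limsup_B\mathbb E_0[\tilde L^2\chi(m_N)]\le e^{\gamma^2\epsilon}s_N+o_N(1),$$

where $o_N(1)\to0$ as $N\to\infty$. By (15), $\liminf_B\mathbb E_0[\tilde Lm_N\chi(m_N)]\ge s_N-\epsilon$. Finally $\mathbb E_0[m_N^2\chi(m_N)]\to s_N$. Expanding the square, we get

$$\limsup_N\limsup_B\ \mathbb E_0\Big(\frac{\tilde L-m_N}{1+m_N}\Big)^2\le e^{\gamma^2\epsilon}-1+2\epsilon.$$

The number $\epsilon$ is arbitrary, and the $\mathcal M_{\gamma,N}$ have mean one. So $L-m_N\to0$ in probability as $B\to\infty$ and then $N\to\infty$. Hence $L\Rightarrow\mathcal M_\gamma$, and $\mathbb E\mathcal M_\gamma=1$ by uniform integrability. Since each $X_N$ is bounded, $\{\mathcal M_\gamma=0\}$ is a tail event, so its probability is zero.

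*Step 3: the case $\gamma^2\ge2$.* Let $\mathbf P$ be the law of $(\xi_r,\xi_r')$. Let $\mathbf P_\phi$ be the shift of $\mathbf P$ under which each $X_N$ has mean $\gamma G_N(\cdot-\phi)$, and put $\mathbf P_*=\int\mathbf P_\phi\,d\phi$. Then $\mathcal M_{\gamma,N}$ is the density of $\mathbf P_*$ with respect to $\mathbf P$ on the first $N$ modes. We show that these two laws are singular, by the classical argument on thick points.

For a dyadic arc $I$ of generation $j$, let $X(I)$ be the limit of the averages of $X_N$ over $I$, and put $t_j=j\log2$. Its variance is $t_j+O(1)$. Call $I$ high if $X(I)>\gamma t_j+\log j$. Under $\mathbf P$ this has probability at most $C2^{-j}j^{-\gamma}$. Since $\gamma>1$, only finitely many arcs are high.

Under $\mathbf P_\phi$, consider the arcs $I_j$ containing $\phi$. The $X(I_j)$ have means $\gamma t_j+O(1)$ and covariances $t_{\min(j,j')}+O(1)$. Each is high with probability tending to $1/2$. For any $k$, we can choose $k$ arbitrarily late generations with arbitrarily small correlations. So after any given generation, some $I_j$ is high with probability at least $1-2^{-k}$, for every $k$. Infinitely many arcs are therefore high almost surely.

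Thus $\mathbf P_*\perp\mathbf P$, and $\mathcal M_\gamma=0$. Now (15) with $\chi(x)=1/(1+x)$ gives $\lim_N\lim_B\mathbb E_0[L/(1+m_N)]=0$. Hence $L\to0$ in probability.

*Step 4: the minimax error.* The unitary matrices $\operatorname{diag}(e^{-ik\psi})$ preserve $P_0$ and $L$, and act transitively on the laws $P_\phi$. The Neyman–Pearson test based on $L$ therefore has constant power and is minimax. Its error is the integral over $[0,1-\alpha]$ of the null quantile function of $L$. On this interval the quantiles are at most $1/\alpha$, and they converge almost everywhere to $x_\gamma$. ∎

**Corollary 1.** For $\gamma^2<2$, $\mathcal M_\gamma=d\mathbf P_*/d\mathbf P$. So $1-\beta_\gamma(\alpha)$ is the best power at level $\alpha$ of a test of $\mathbf P$ against $\mathbf P_*$.

We use Kahane's moment theorem: a one-dimensional chaos whose kernel is $-\log|x-y|$ plus a bounded continuous function has finite moments of every order $r\in]0,2/\gamma^2[$ on compact sets. See Rhodes and Vargas (2014, Theorem 2.11), and Berestycki (2017, Section 5) for the identification of the martingale limit with the usual chaos. By Hölder's inequality, the power is at most $C_r\alpha^{1-1/r}$ for every $r\in]1,2/\gamma^2[$.

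Conversely, reject when $X(I)>2t_j/\gamma$ for some arc of generation $j$. The level is at most $C\exp(-(2/\gamma^2-1)t_j)$. The power is at least $\exp(-(2/\gamma-\gamma)^2t_j/2+o(t_j))$. The ratio of the two exponents is $1-\gamma^2/2$. Taking the smallest $j$ for which the bound on the level is at most $\alpha$ ends the proof. ∎

### 5.5 Proof of Theorem 2

The upper bound follows from Theorem 3. For the lower bound, fix a small $\eta\in]0,\min(w,1)[$ and put $Q'=QB^{-\eta}=B^{w-\eta+o(1)}$. Give $\theta$ the uniform distribution on $(\mathcal F\cap[Q-Q',Q])\times\mathbb T$. For two such parameters, write

$$g=|F-F'|,\qquad h=|\phi-\phi'|,\qquad\bar g=g+1/B,\qquad\bar h=h+1/B.$$

**Lemma 5.** *Uniformly over these pairs:*

*(a) if $g\ge B^{-1/4}$, then $\operatorname{tr}A_\theta A_{\theta'}\to0$;*

*(b) if $g<B^{-1/4}$, then $\operatorname{tr}A_\theta A_{\theta'}\le\gamma^2\log_+\big(1/(B\bar g\bar h)\big)+o(\ell)$.*

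Proof: Consider the seminorm $\mathcal N(H)=\|K_\phi^{1/2}HK_{\phi'}^{1/2}\|_2$. Then $\operatorname{tr}A_\theta A_{\theta'}=\mathcal N(U_F^*U_{F'})^2$. If the nonzero rows of $H$ have their indices in $\mathcal S$, then

$$\mathcal N(H)^2\le\|H\|^2\,\|K\|_2\Big(\sum_{k,k'\in\mathcal S}|K_{kk'}|^2\Big)^{1/2}.\tag{17}$$

*Off-diagonal entries.* The off-diagonal entries of $U_F^*U_{F'}$ with $|k'F'-kF|>\sqrt Q$ form a matrix of norm $O(Q^{-1/2}+\ell/Q)$, by (7) and Schur's test. Its seminorm tends to zero.

The other off-diagonal entries number at most one per row and per column, so they form a matrix of norm at most one. The index $k$ of a row containing one satisfies

$$|k(F-F')-rF'|\le\sqrt Q\quad\text{for some }0<|r|\le2D.$$

This is impossible if $g=0$. Otherwise each $r$ allows at most $1+2\sqrt Q/g$ values of $k$, all with $|k|\ge|r|Q/(4g)$. Hence $\sum1/|k|\le C\ell(B^{-\eta}+Q^{-1/2})$ over these rows. By (17) and Lemma 2(c), this part also has seminorm tending to zero.

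Using (7) on the diagonal, we may thus replace $U_F^*U_{F'}$ by

$$H_0=\operatorname{diag}\Big(\int_0^1e^{2i\pi k(F'-F)t}dt\Big).$$

*Proof of (a).* We have $\mathcal N(H_0)\le\kappa\sum_k|(H_0)_{kk}|\le C\ell B^{-1/2}(1+\ell/g)\to0$.

*Proof of (b).* By (8), up to a negligible error,

$$\mathcal N(H_0)^2=\mathcal E^2\iint p(b)p(b')\Big(\frac1{|I|}\int_IJ_0(B\rho_s)\,ds\Big)^2db\,db'.\tag{18}$$

Here $I$ is an interval of length $2\pi g$ with an endpoint at $\pm h$, and the average is a point value if $g=0$. If $g\le1/B$ or $h\ge1/2$, Jensen's inequality and Lemma 1(a) give (b).

Otherwise $I\subset[-1,1]$ and $|s|\le7(g+h)$ on $I$. Delete from the inner integral the points with $|s|<(g+h)/\ell$. There are none if $h\ge10g$, so their proportion in $I$ is always $O(1/\ell)$. By Minkowski's inequality, the deletion changes $\mathcal N(H_0)$ by $O(\ell^{-1/2})$. Put $T=Bg(g+h)$ and $b_0=\ell^{-1/5}$, and split (18) into three regions.

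- Where $|b-b'|\ge T/\ell^2$, Jensen's inequality and Lemma 1(c) give at most $\gamma_B^2\log_+(1/T)+O(\log\ell)$.
- Where $\min(b,b')\le b_0$, the bound $J_0^2(B\rho_s)\le C/(1+B|b-b'|)$ gives $O(b_0\ell)$.
- On the remaining region, $\rho_s\le8T$ because $Bg>1$. We have
$$\frac d{ds}\big[\rho_sJ_1(B\rho_s)\big]=Bbb'\sin s\ J_0(B\rho_s),\qquad|\rho_sJ_1(B\rho_s)|\le C\sqrt{T/B}.$$
The integration is over at most two intervals, on which $1/\sin s$ is monotone and bounded by $C\ell/(g+h)$. Integrating by parts bounds the inner average by $C\ell/(b_0^2\sqrt{TB})$. The region has area at most $2T/\ell^2$, so it contributes $O(b_0^{-4})$.

The last two contributions are $O(\ell^{4/5})$. Since $T\ge B\bar g\bar h/2$, (b) follows. ∎

We now apply (G5) to the averages of $L_\theta$ and of $\tilde L_\theta$ over $\theta$, with $\epsilon$ arbitrarily small. We have $\|A_\theta A_{\theta'}\|_2^2\le C\operatorname{tr}A_\theta A_{\theta'}$. So by Lemma 5(a) and (G4), the pairs with $g\ge B^{-1/4}$ contribute at most $1+o(1)$ to the second moment. It remains to show that the other pairs contribute $o(1)$.

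*Integer frequencies.* The remaining pairs have $F=F'$, which has probability $O(1/Q')$. By Lemma 4(a), their contribution is at most

$$C\ell\,B^{(\gamma^2/2+2\delta-1)_+}/Q'.$$

If $\gamma^2<2(1+w)$, this tends to zero for small $\delta$ and $\eta$.

*Real frequencies.* Write $\gamma^2=2\tau(2+w)$ with $\tau<1$, and put $V=\ell^{-1}\log_+(1/(B\bar g\bar h))\in[0,1]$. The identity

$$(1+w+V)(1+V)-2(2+w)V=(1-V)(1+w-V)\ge0$$

gives $\gamma^2V/(1+V)\le\tau(1+w+V)$. If $V>0$, then $B^{1+V}=1/(\bar g\bar h)$. Lemmas 4(b) and 5(b) therefore yield

$$\mathbb E_0\tilde L_\theta\tilde L_{\theta'}\le CB^{\tau w+4\delta}(\bar g\bar h)^{-\tau}.$$

The same bound holds if $V=0$, since $\bar g\bar h$ is bounded. The variable $g$ has density at most $2/Q'$, and $\tau<1$. The contribution of these pairs is thus $O(B^{\tau w+4\delta}/Q')$, which tends to zero for small $\delta$ and $\eta$.

In both cases the mixture converges to $P_0$ in total variation. Hence $\beta(\Theta)\to1-\alpha$. ∎

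### 5.6 Proof of Theorem 3

The statistic $S_{r,s,\theta}$ is the density of the direction $Y/\|Y\|$, for a Gaussian vector with covariance $\Sigma$, relative to the uniform law. Its null expectation is one for every $\sigma$. Markov's inequality and $\sum_{r,s}1/(4r^2s^2)\le1$ give the level.

For the power, choose $s$ with $B\le2^s<2B$. The functions $y\mapsto2^{s/2}\mu(2^sy)$ stay in a compact subset of $\mathbb L_2([0,1])$. So given $\epsilon>0$, there is an index $r$, bounded independently of $B$, with $\|\mu_{r,s}-\mu\|_2\le\epsilon$.

Let $\theta'\in\Theta_s$ be closest to the true $\theta$. The derivatives of $U_F\operatorname{diag}(e^{-ik\phi})$ in $F$ and $\phi$ have norm $O(B)$, and the mesh is $O(1/(B\ell))$. Hence $\|A_{\theta'}-A_\theta\|_2\le C\|K\|_2/\ell\to0$. Put $A=A_\theta$, and $\tilde A=\Sigma-\mathrm{Id}$ for the triple $(r,s,\theta')$. By (6) and Lemma 2(a),

$$\|\tilde A\|_3=O(1),\qquad\operatorname{tr}\tilde A=O(\sqrt B),\qquad\|\tilde A-A\|_2^2\le C_0\epsilon^2\ell+o(\ell),$$

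where $C_0$ does not depend on $\epsilon$.

Let $H=\tilde A(\mathrm{Id}+\tilde A)^{-1}$. Hölder's inequality for Schatten norms gives $\operatorname{tr}HA=\operatorname{tr}\tilde AA+O(1)$. By (G1) and (G3), under $P_\theta$,

$$\log L(\tilde A)=\tfrac12\operatorname{tr}A^2-\tfrac12\|\tilde A-A\|_2^2+O_P(\sqrt\ell).$$

The inequality $-\log(1-x)\ge x$ gives

$$\log S_{r,s,\theta'}\ge\log L(\tilde A)+\big(n/\|Z\|^2-1\big)Z^*HZ.$$

The last term is $O_P(\sqrt{B/n})=O_P(1)$. Therefore, uniformly in $\theta$,

$$\log S_{r,s,\theta'}\ge\tfrac12(\gamma^2-C_0\epsilon^2)\ell+o_P(\ell).$$

The logarithm of the threshold in (5) is $(d+o(1))\ell$. If $\gamma^2>2d$, a small $\epsilon$ gives the result. ∎

### 5.7 Proof of Proposition 2

Let $F$ be an integer. Under $P_\theta$, the discrete Fourier transform of $Z$ is white noise plus a Gaussian vector, supported on the frequencies $kF$ and with covariance $K_\phi$. Let $\mathbf s=(s_q)$ be the squared moduli of this vector. Their law does not depend on $\phi$.

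Given $\mathbf s$, the law of the periodogram is unchanged if the signal coefficients receive independent uniform phases. After this randomization the likelihood ratio $\Lambda_{\mathbf s}$ is a function of the periodogram, and

$$\mathbb E_0\Lambda_{\mathbf s}\Lambda_{\mathbf s'}=\prod_q\int_{\mathbb T}e^{2\sqrt{s_qs_q'}\cos\psi}\,d\psi\le e^{\langle\mathbf s,\mathbf s'\rangle}.\tag{19}$$

The likelihood ratio of the periodogram is $L^{\rm per}=\mathbb E\Lambda_{\mathbf s}$. The vector $\mathbf s$ has mean $(K_{kk})$ and covariance $(|K_{kk'}|^2)$. In particular, $\mathbb E\|\mathbf s\|^2=2\sum K_{kk}^2=2\gamma_B^2(c_0+o(1))$.

(i) Put $c=\gamma^2c_0$. For an independent copy $\mathbf s'$, the mean of $\langle\mathbf s,\mathbf s'\rangle$ tends to $c$, and its variance is at most $3\kappa^2\operatorname{tr}K^2\to0$. Let $\tilde L=\mathbb E[\Lambda_{\mathbf s}\mathbf 1_{\|\mathbf s\|^2\le R}]$. Then $\mathbb E_0(L^{\rm per}-\tilde L)\le C/R$. By (19) and bounded convergence, $\limsup\mathbb E_0\tilde L^2\le e^c$.

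The statistic $T_0$ of Section 5.4 is a function of the periodogram. By (14), it converges to $\mathcal N(0,c)$ under $P_0$ and to $\mathcal N(c,c)$ under $P_\theta$. Put $\lambda=e^{T_0-c/2}$, and let $\lambda_\infty$ be its lognormal limit under $P_0$, so that $\mathbb E\lambda_\infty^2=e^c$. Expanding the square gives, for $t>0$,

$$\limsup\mathbb E_0\big(\tilde L-\min(\lambda,t)\big)^2\le\mathbb E(\lambda_\infty-t)_+^2+Ct/R.$$

Let $R\to\infty$ and then $t\to\infty$. We obtain $L^{\rm per}-\lambda\to0$ in probability, and the Neyman–Pearson lemma gives (i).

(ii) Here $\gamma_B^2=o(\ell)$. Draw $F$ uniformly among the integers of $[Q-Q',Q]$, with $Q'$ as in Section 5.5. These integers belong to $\mathcal F$ in both cases. Restrict the mixture to the event

$$\|\mathbf s\|^2\le\gamma_B\sqrt\ell,\qquad\max_qs_q\le2\kappa\ell.$$

Its complement has probability at most $C\gamma_B/\sqrt\ell+(2D+1)B^{-2}\to0$.

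If $F\ne F'$, then $\gcd(F,F')\le Q'$. The two signals therefore share at most $CB^{1-\eta}$ frequencies, and

$$\langle\mathbf s,\mathbf s'\rangle\le CB^{1-\eta}\kappa^2\ell^2\to0.$$

The event $F=F'$ has probability $O(1/Q')$, and on it $\langle\mathbf s,\mathbf s'\rangle=o(\ell)$. By (19), the truncated second moment is at most $1+o(1)+B^{o(1)}/Q'\to1$. We conclude with (G5). ∎
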